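# The Exact Order of the Equivalent Kernel Error for the Matérn Kriging Variance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kriging reconstructs a surface from noisy measurements at scattered locations and attaches a mean squared error to each prediction. A standard way to understand this error is to replace the locations by their limiting distribution, which leads to an equivalent kernel. Existing theory gives sufficient conditions and upper bounds for this approximation. For the Matérn model and a regular limiting distribution, we determine its largest relative error up to constant factors, for every design in the support of that distribution. We also characterize the designs for which the classical variance formula holds around a given point.

Consider the observations

$$y_i=g(x_i)+\epsilon_i,\qquad x_i\in\mathbb R^d,\quad i=1,\dots,n.$$

The errors have mean zero and variance $\sigma^2>0$, and are uncorrelated with each other and with $g$. The process $g$ has mean zero and covariance

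$$k(x)=\frac{(\alpha|x|)^\nu K_\nu(\alpha|x|)}{2^{\nu-1}\Gamma(\nu)},\qquad \alpha,\nu>0 .$$

With $s=\nu+d/2$, the Fourier transform of $k$ is $\kappa(\alpha^2+|\omega|^2)^{-s}$, where $\kappa=(4\pi)^{d/2}\alpha^{2\nu}\Gamma(s)/\Gamma(\nu)$.

Let $[\cdot,\cdot]$ be the inner product with reproducing kernel $k$, let $\lambda=\sigma^2/n$, and let $F_n$ be the empirical distribution of the locations. The Kriging estimator is $\hat g(x)=n^{-1}\sum_i w(x,x_i)y_i$, where $w$ is the reproducing kernel for

$$\int f_1f_2\,dF_n+\lambda[f_1,f_2].\tag{1}$$

Replacing $F_n$ by a distribution $F$ gives the equivalent kernel $G_\lambda$. The mean squared error and its approximation are

$$V_n(x)=\mathcal E_{g,\epsilon}\big[(\hat g(x)-g(x))^2\big]=\lambda w(x,x),\qquad V_n^F(x)=\lambda G_\lambda(x,x).$$

Let $M$ be the Matérn function with $\alpha=1$, normalized to integrate to one. Put $h=(\sigma^2/\kappa n)^{1/(2\nu+d)}$ and

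$$R_n=\sup_{x\in\mathbb R^d}\Big|\frac{V_n(x)}{V_n^F(x)}-1\Big|,\qquad \Delta_n=\sup_{x\in\mathbb R^d}\Big|\frac1{h^d}\int M\Big(\frac{x-y}h\Big)\,d(F_n-F)(y)\Big|.\tag{2}$$

Thus $\Delta_n$ is the largest deviation of a kernel density estimate of the design from its counterpart under $F$. Our main results are the following.

**Theorem 1.1.** *Let $d\ge1$ and $\nu>0$. Let $F$ be a distribution on a bounded Lipschitz domain, with density bounded between positive constants. There are $c,C,n_0>0$ such that, for all $n\ge n_0$ and all locations $x_1,\dots,x_n$ in the closed domain,*

$$c\min(1,\Delta_n)\le\min(1,R_n)\le C\min(1,\Delta_n).\tag{3}$$

**Theorem 1.2.** *Let $d\ge1$, $\nu>0$, $x\in\mathbb R^d$ and $p>0$. For any triangular array of locations in $\mathbb R^d$, the following are equivalent.*

1. *For every $u\in\mathbb R^d$,*
$$V_n(x+hu)=C_0\Big(\frac{\sigma^2}{np}\Big)^{\frac{2\nu}{2\nu+d}}(1+o(1)),\qquad C_0=\frac{\pi\,\kappa^{d/(2s)}}{(4\pi)^{d/2}\,\Gamma(d/2)\,s\sin\frac{\pi d}{2s}}.\tag{4}$$
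2. *For every cube $B$, the number of locations in $x+hB$ is $nph^d|B|(1+o(1))$.*

Equivalent kernels were developed for splines by Silverman (1984) and Nychka (1995), and used for Kriging by Kleiber and Nychka (2015). Furrer, Nychka and Piret state (4) at interior points of $[0,1]$, apart from a misprinted sign in the exponent. They assume that $F$ is uniform, $\nu>1$ and $D_nn^{1/(2\nu-1)}\to0$, where $D_n=\sup|F_n-F|$. Their proof is unfinished. Pauwels, Bach and Vert (2018) obtain the constant in (4) for the continuous quantity $V_n^F$. Yang, Bhattacharya and Pati (2017) give upper bounds for equivalent kernel approximations under random sampling.

The closest result we know is due to Chen and Yang (2021). For a Lipschitz density and $D_n=O(h^2)$, they bound the relative error at interior design points by $O(D_nh^{-d}+h)$. The term $h$ comes from freezing the density. The design term $D_nh^{-d}$ tends to zero for independent locations only if $\nu>d/2$. Theorem 1.1 identifies the true size of the design term, includes the boundary and needs no smoothness of the density. For independent locations this size is $n^{-\nu/(2\nu+d)}\sqrt{\log n}$ for every $\nu>0$ (Theorem 3.5).

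We know of no earlier lower bound like (3), nor of the implication from 1 to 2 in Theorem 1.2. Both require recovering the design from the variance function. A related fact, corresponding to $d=1$ and $\nu=1/2$, is due to Killip and Vișan (2019): a Schrödinger potential that is small in $H^{-1}(\mathbb R)$ depends diffeomorphically on its diagonal Green's function.

## 2 Penalized Least Squares and the Kriging Variance

Here we rescale the problem to bandwidth one and derive the identity on which the proofs rest.

We write $\langle y\rangle=(1+|y|^2)^{1/2}$, $B(x,r)$ for a closed ball, and $X_r$ for the closed $r$-neighborhood of a set $X$. Put $N=\lfloor s\rfloor+1$ and $\theta=\min(\nu,1)/2$, and let $\mathcal P$ be the polynomials of degree less than $N$. Fix a smooth radial nonincreasing function $\eta$ that equals one on $B(0,1)$ and vanishes outside $B(0,2)$. The functions $\eta_0=\eta$ and $\eta_j=\eta(2^{-j}\cdot)-\eta(2^{1-j}\cdot)$, $j\ge1$, form a partition of unity.

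**Definition 2.1** (Energy)**.** *With $\hat f(\omega)=\int e^{-i\omega\cdot y}f(y)\,dy$, $a\ge0$ and $f$ in the real Sobolev space $H^s=H^s(\mathbb R^d)$, let*

$$E_a(f)=(2\pi)^{-d}\int(a^2+|\omega|^2)^s|\hat f(\omega)|^2d\omega .$$

A quadratic form and its bilinear form share the same letter. We norm $H^s$ by $E_1^{1/2}$. Since $\hat M=\langle\omega\rangle^{-2s}$, the reproducing kernel of $H^s$ is $M_x=M(\cdot-x)$. The Fourier multiplier $L$ with symbol $\langle\omega\rangle^{2s}$ inverts convolution with $M$.

**Definition 2.2** (Variance function)**.** *For a measure $\mu\ge0$ let*

$$Q(f)=E_a(f)+\int f^2d\mu,\qquad v(x)=\sup_{0\ne f\in H^s}\frac{f(x)^2}{Q(f)}.$$

*When $H^s$ is complete under $Q$, let $G_x=G(x,\cdot)$ be its reproducing kernel, so that $v(x)=G_x(x)=Q(G_x)$. Primes denote the same objects for a second measure $\mu'$.*

For $\beta>0$ put

$$h=(\sigma^2/\kappa n)^{1/(2\nu+\beta)},\quad a=\alpha h,\quad \mu(B)=h^{-\beta}F_n(hB),\quad\mu'(B)=h^{-\beta}F(hB).\tag{5}$$

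The introduction has $\beta=d$. In general we define $\Delta_n$ with $h^{-\beta}$ in place of $h^{-d}$. Since $[f,f]=E_\alpha(f)/\kappa$, a change of variables in (1) gives

$$V_n(hy)=\kappa h^{2\nu}v(y),\qquad V_n^F(hy)=\kappa h^{2\nu}v'(y),\qquad\Delta_n=\|M*(\mu-\mu')\|_\infty.\tag{6}$$

**Definition 2.3** (Admissible measure)**.** *Let $\Lambda\ge1$ and $0\le a\le1$. Let $X$ be closed and nonempty, with $X=\mathbb R^d$ if $a=0$. A measure $\mu$ carried by $X$ is admissible for $(a,X,\Lambda)$ if, for all $x\in X$ and $P\in\mathcal P$,*

- (A1) $\sup_{B(x,r)}P^2\le\Lambda\sup_{B(x,r)\cap X}P^2$ *for* $1\le r\le1/a$,
- (A2) $\mu(B(x,1))\le\Lambda$,
- (A3) $\sup_{B(x,1)}P^2\le\Lambda\int_{B(x,\Lambda)}P^2d\mu$.

Section 4.1 shows that $G_x$ exists for admissible measures. For two such measures let $\tau=\mu-\mu'$ and $\Delta=\|M*\tau\|_\infty$. As in Furrer, Nychka and Piret, the reproducing properties give

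$$v'(x)-v(x)=Q(G_x,G'_x)-Q'(G_x,G'_x)=\int G_xG'_x\,d\tau.\tag{7}$$

The kernel $GG'$ in (7) is a product of positive definite kernels. This will allow us to solve (7) for $\tau$, even when $\tau$ is not small. We also note that, by Fubini's theorem,

$$\Big|\int\zeta\,d\tau\Big|\le\Delta\,|m|(\mathbb R^d)\quad\text{if }\zeta=M*m\text{ for a finite signed measure }m.\tag{8}$$

## 3 Theorems

In the first two theorems the constants depend only on $d$, $\nu$, $\Lambda$ and any indicated subscript.

**Theorem 3.1** (Mean Square Envelope)**.** *There is $\gamma\in(0,1/2]$ such that, for admissible $\mu$, $x\in X_2$ and $r\ge1$,*

$$\sum_{z\in\mathbb Z^d\cap X_r}\langle z-x\rangle^{2\gamma}\sup_{B(z,r)}G_x^2\le C_r .$$

Proof: See Section 4.1. □

**Theorem 3.2** (Comparison)**.** *If $\mu$ and $\mu'$ are admissible for the same $(a,X,\Lambda)$, then*

$$|v-v'|\le C\Delta\sqrt{vv'}\ \text{ on }\mathbb R^d,\qquad\sup_{X_1}|v-v'|\ge c\Delta .$$

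Proof: See Section 4.2. □

**Assumption 3.3** (Regular limiting distribution)**.** *The distribution $F$ has compact support $\Omega$. There are $\beta>0$ and $A\ge1$ such that, for $x\in\Omega$, $0<r\le1/\alpha$ and $P\in\mathcal P$,*

$$F(B(x,r))\le Ar^\beta,\qquad r^\beta\sup_{B(x,r)}P^2\le A\int_{B(x,r)}P^2dF .$$

Conditions of this type appear in Jonsson and Wallin (1984). The distributions of Theorem 1.1 satisfy the assumption with $\beta=d$, because $\Omega\cap B(x,r)$ contains a ball of radius $cr$. By self-similarity, the Cantor distribution on the line satisfies it with $\beta=\log2/\log3$. The next theorem therefore contains Theorem 1.1.

**Theorem 3.4** (Approximation)**.** *Under Assumption 3.3, inequality (3) holds for all $n\ge n_0$ and all locations in $\Omega$. The constants depend only on $d,\nu,\alpha,\sigma,\beta$ and $A$.*

Proof: See Section 4.3. □

**Theorem 3.5** (Rates)**.** *Let Assumption 3.3 hold.*

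1. *For large $n$, every design in $\Omega$ has $R_n\ge cn^{-2\nu/\beta}$. If $F$ is uniform on $[0,1]^d$, there are an integer $n_1$ and designs of sizes $n=n_1l^d$, $l\to\infty$, that attain this order.*
2. *If the locations are drawn independently from $F$ and $V_n$ is computed given the locations, then with probability tending to one*
$$c\,n^{-\frac{\nu}{2\nu+\beta}}\sqrt{\log n}\le R_n\le C\,n^{-\frac{\nu}{2\nu+\beta}}\sqrt{\log n}.$$
3. *Let $d=1$, let $F$ be uniform on $[0,1]$ and let $0<x<1$. If $D_nn^{1/(2\nu+1)}\to0$, then (4) holds with $p=1$. For every $\varepsilon>0$ there are designs with $\limsup D_nn^{1/(2\nu+1)}\le\varepsilon$ for which this formula fails at $u=0$.*

Proof: See Section 4.4. □

## 4 Technical Part

### 4.1 Proof of the Envelope Theorem 3.1

Let $\operatorname{osc}(f,B)=\inf_{P\in\mathcal P}\sup_B|f-P|$. Since $s>d/2$, functions in $H^s$ are $\theta$-Hölder and satisfy

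$$\sum_{z\in\mathbb Z^d}\sup_{B(z,r)}f^2\le C_rE_1(f).\tag{9}$$

**Lemma 4.1.** *For $f\in H^s$, $x\in\mathbb R^d$ and $y,y'\in B(x,1)$,*

$$\sum_{j\ge0}2^{-2j\nu}\operatorname{osc}(f,B(x,2^j))^2\le CE_0(f),\tag{10}$$

$$\sum_{z\in\mathbb Z^d}\operatorname{osc}(f,B(z,r))^2\le C_rE_0(f),\tag{11}$$

$$|f(y)-f(y')|\le C|y-y'|^\theta\Big(\sup_{B(x,1)}|f|+E_0(f)^{1/2}\Big).\tag{12}$$

Proof: For $i\in\mathbb Z$, let $f_i$ be the part of $f$ with $2^{-i}\le|\omega|<2^{1-i}$, and let $e_i^2=E_0(f_i)$. By Cauchy–Schwarz, $\|f_i\|_\infty\le C2^{i\nu}e_i$ and $\|\nabla^Nf_i\|_\infty\le C2^{i(\nu-N)}e_i$. Taylor's formula for the terms with $i>j$ gives

$$2^{-j\nu}\operatorname{osc}(f,B(x,2^j))\le C\sum_{i\le j}2^{-(j-i)\nu}e_i+C\sum_{i>j}2^{-(i-j)(N-\nu)}e_i .$$

Young's inequality proves (10).

Now split $f=f^{\rm lo}+f^{\rm hi}$ at $|\omega|=1$. Then $E_1(f^{\rm hi})+E_1(\nabla^Nf^{\rm lo})\le CE_0(f)$, so (9) and Taylor's formula give (11). For (12), use the Hölder bound for $f^{\rm hi}$, and bound $\nabla f^{\rm lo}$ on the ball by the suprema of $|f^{\rm lo}|$ and $|\nabla^Nf^{\rm lo}|$ there. □

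**Lemma 4.2.** *For admissible $\mu$, $f\in H^s$ and $x\in X_2$,*

$$\sum_{z\in\mathbb Z^d\cap X_r}\sup_{B(z,r)}f^2\le C_rQ(f),\tag{13}$$

$$\sum_{j\ge0}2^{-2j\nu}\sup_{B(x,2^j)}f^2\le CQ(f).\tag{14}$$

Proof: By (A2), every ball of radius $R$ has mass at most $C_R$. Let $y\in X$, $R\ge\Lambda$, and let $f$ be any continuous function. Applying (A3) to a best polynomial approximation of $f$ on $B(y,R)$ gives

$$\sup_{B(y,R)}f^2\le C_R\Big(\int_{B(y,R)}f^2d\mu+\operatorname{osc}(f,B(y,R))^2\Big).\tag{15}$$

For each $z$ in (13), choose $y\in X$ within distance $r$ and take $R=\Lambda+2r$. Summing (15) and using (11) proves (13).

In (14) we may assume $x\in X$, after shifting the index. If $2^j\le1/a$, then (A1) gives

$$\sup_{B(x,2^j)}|f|\le C\operatorname{osc}(f,B(x,2^j))+C\sup_X|f|,$$

and (10) and (13) control these terms. If $2^j>1/a$, use $\|f\|_\infty^2\le Ca^{-2\nu}E_a(f)$ and sum a geometric series. □

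By (9), $Q\le CE_1$. Conversely, $Q$ dominates a multiple of $E_1$. This is immediate if $a>0$, with a constant depending on $a$, and follows from (13) if $a=0$. Hence $G_x$ exists. From $Q\le CE_1$, (12) and (13) we obtain, for $x,x'\in X_2$ with $|x-x'|\le1$,

$$v\ge c\ \text{ on }\mathbb R^d,\qquad v\le C\ \text{ on }X_2,\qquad Q(G_x-G_{x'})\le C|x-x'|^{2\theta}.\tag{16}$$

Proof of Theorem 3.1: We use a slowly growing weight, in the manner of Combes and Thomas (1973). Translate so that $x=0$. We first show that

$$\sum_jQ(\eta_jf)\le CQ(f),\qquad f\in H^s.\tag{17}$$

Since $E_a(f)\asymp E_0(f)+a^{2s}\int f^2$ and $\sum\eta_j^2\le1$, only $E_0$ needs attention. Let $A_0=\{|y|<4\}$ and $A_j=\{2^{j-2}<|y|<2^{j+2}\}$ for $j\ge1$. Let $|f|_{A_j}$ be the Sobolev–Slobodeckij seminorm of order $s$ on $A_j$. Then

$$E_0(\eta_jf)\le C|f|_{A_j}^2+C2^{-2js}\int_{A_j}f^2 .$$

For $j=0,1$ this is the usual bound for multiplication by a smooth cutoff, and the other cases follow by dilation. The first terms sum to at most $CE_0(f)$ by bounded overlap. The second terms sum to at most $CQ(f)$ by (14). This proves (17).

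Write $Q_{ij}=Q(\eta_iG_0,\eta_jG_0)$ and $t_j=Q_{jj}^{1/2}$. The Cauchy–Schwarz and Poincaré inequalities give $\|\eta_jG_0\|_{L^1}\le C2^{j(s+d/2)}t_j$. For $j\ge i+3$ the supports of $\eta_i$ and $\eta_j$ are at least $2^{j-2}$ apart, so Lemma A.2 gives $|Q_{ij}|\le C2^{-(j-i)(s+d/2)}t_it_j$. Using Cauchy–Schwarz for the remaining pairs, we have

$$|Q_{ij}|\le C2^{-|i-j|}t_it_j\quad\text{for all }i,j.$$

Fix an integer $J$ and $0<\gamma\le1/2$. Put

$$c_j=2^{\gamma\min(j,J)},\quad\xi_1=\sum c_j\eta_j,\quad\xi_2=\sum c_j^2\eta_j,\quad\Sigma=\sum c_j^2t_j^2<\infty .$$

The reproducing property gives $Q(G_0,\xi_2G_0)=v(0)$. Also $(c_i-c_j)^2\le\gamma^2|i-j|^22^{|i-j|/2}c_ic_j$. Therefore

$$Q(\xi_1G_0)=v(0)-\tfrac12\sum_{i,j}(c_i-c_j)^2Q_{ij}\le C+C\gamma^2\Sigma .$$

On the other hand,

$$c_j\eta_jG_0=\eta_j\xi_1G_0+\sum_{|i-j|=1}(c_j-c_i)\eta_j\eta_iG_0.$$

Applying (17) to $\xi_1G_0$ and to each $\eta_iG_0$ yields $\Sigma\le CQ(\xi_1G_0)+C\gamma^2\Sigma$.

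The constants do not depend on $\gamma$ or $J$. For small fixed $\gamma$, the two inequalities therefore give $Q(\xi_1G_0)\le C$. Apply (13) to $\xi_1G_0$ and let $J\to\infty$. The limit of $\xi_1$ is comparable to $\langle y\rangle^\gamma$, which proves the theorem. □

### 4.2 Proof of the Comparison Theorem 3.2

For a locally finite signed measure $m$, let $\|m\|_{(p)}$ be the $\ell^p$ norm of the sequence $|m|(z+[0,1)^d)$, $z\in\mathbb Z^d$. Thus $\|m\|_{(1)}$ is the total variation.

Call a family of functions $(f_x)_{x\in Y}$ *$p$-regular with coefficient $b$* if $f_x=M*m_x$ with $m_x=b(x)\delta_x+r_x$, and

$$|b(x)|+\|\langle\cdot-x\rangle^\gamma r_x\|_{(p)}\le C,\qquad|b(x)-b(x')|+\|r_x-r_{x'}\|_{(p)}\le C|x-x'|^\theta$$

for $x,x'\in Y$ with $|x-x'|\le1$. When $p=\infty$ the weight is omitted.

**Lemma 4.3.** *Let $1/p''=1/p+1/p'\le1$ and $p<\infty$. Then*

$$\|L\big((M*m)(M*m')\big)\|_{(p'')}\le C\|m\|_{(p)}\|m'\|_{(p')}.$$

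*If $(f_x)$ is $p$-regular and $(f'_x)$ is $p'$-regular, with coefficients $b$ and $b'$, then $(f_xf'_x)$ is $p''$-regular with coefficient $b(x)f'_x(x)+b'(x)f_x(x)$.*

Proof: Integrating the identity of Lemma A.1 gives

$$L\big((M*m)(M*m')\big)=(M*m')m+(M*m)m'+\Pi(m,m'),$$

where $\Pi(m,m')=\iint\Pi_{u,t}\,dm(u)\,dm'(t)$. By the same lemma, each of the three terms has variation on $z+[0,1)^d$ at most

$$C\int\langle z-u\rangle^{-d-2}d|m|(u)\int\langle z-t\rangle^{-d-2}d|m'|(t).$$

The inequalities of Young and Hölder give the stated bound for each term. The bound persists with the weight $\langle\cdot-x\rangle^\gamma$ placed on the term and on $m$, since $\gamma\le1$.

For the product family we obtain the stated coefficient and the remainder $f'_xr_x+f_xr'_x+\Pi(m_x,m'_x)$. Its weighted bound has just been proved. To estimate differences, change one factor at a time. The measure $m_x-m_{x'}$ is $b(x')(\delta_x-\delta_{x'})$ plus a measure of norm $O(|x-x'|^\theta)$, and likewise for $m'$. The difference of point masses enters the remainder only through convolution with $M$ or through $\Pi$. In both cases Lemma A.1 supplies the factor $|x-x'|^\theta$. That lemma also shows that $f_x(y)$ and $f'_x(y)$ are bounded and $\theta$-Hölder in both variables, which handles the coefficient. □

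Choose a smooth $\chi$ with $0\le\chi\le1$, equal to one on $X$ and zero outside $X_1$, whose derivative bounds do not depend on $X$.

**Lemma 4.4.** *For admissible $\mu$, the family $(\chi G_x)_{x\in X_2}$ is $2$-regular with coefficient $\chi$. Moreover, for all $x\in\mathbb R^d$ and $f\in H^s$,*

$$\|L(\chi G_x)\|_{(2)}\le Cv(x)^{1/2},\qquad E_1(\chi f)\le CQ(f).\tag{18}$$

Proof: Take $\varphi$ and $e$ from Lemma A.2 and write $G_x=\varphi*G_x+H_x$. The reproducing property says that $(a^2+|\omega|^2)^s\hat G_x$ is the transform of $\delta_x-G_x\mu$. Hence

$$H_x=M*\big(\delta_x+e(\cdot-x)-G_x\mu-e*(G_x\mu)\big).$$

Convolution with $e$ is bounded for $\|\cdot\|_{(2)}$, with or without the weight. By Theorem 3.1, (13), (16) and $\nabla e\in L^1$, the family $(H_x)_{x\in X_2}$ is $2$-regular with coefficient one.

The operator $L$ is $(1-\nabla^2)^N$ followed by convolution with an integrable Bessel kernel that has a finite first moment. Thus $L\chi$ is bounded, and the constant family $\chi$ is $\infty$-regular with coefficient zero. By Lemma 4.3, $(\chi H_x)$ is $2$-regular with coefficient $\chi$.

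For any $f$, the derivatives of $\chi\cdot(\varphi*f)$ up to order $2N$ vanish outside $X_1$ and are bounded at $y$ by $C\sup_{B(y,1)}|f|$. So Theorem 3.1, (13) and (16) show that $\chi\cdot(\varphi*G_x)$ is $2$-regular with coefficient zero. This proves the first claim.

Without weights, the same bounds need only (13), and so apply to every $x\in\mathbb R^d$. They give $\|L(\chi G_x)\|_{(2)}\le C(1+Q(G_x)^{1/2})\le Cv(x)^{1/2}$. Finally, $E_1(\chi\cdot(\varphi*f))\le CQ(f)$ by (13), while

$$E_1(\chi\cdot(f-\varphi*f))\le CE_1(f-\varphi*f)\le CE_0(f).\qquad\square$$

The next lemma transfers invertibility from a Hilbert space to the supremum norm. Its proof adapts the spectral radius method of Hulanicki (1972) and Barnes (1987).

**Lemma 4.5.** *Let $K_x=M*(b(x)\delta_x+r_x)$, $x\in\mathbb R^d$, be $1$-regular. For bounded continuous $\phi$ put*

$$S\phi(x)=\int\phi\,dr_x,\qquad T\phi=b\phi+S\phi .$$

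*Suppose that $0<c_1\le b\le C_1$, and that $T$ restricts to a self-adjoint operator on $H^s$ with spectrum in $[c_1,C_1]$. Then $\|\phi\|_\infty\le C\|T\phi\|_\infty$, where $C$ depends only on $d,\nu,\gamma,c_1,C_1$ and the regularity constant.*

Proof: Unmarked operator norms refer to the supremum norm. Put $U=I-T/C_1$ and $q=1-c_1/(2C_1)$. Then $U$ has norm at most $q$ on $H^s$.

The function $S\phi$ is $\theta$-Hölder with constant $C\|\phi\|_\infty$. Let $U_2\phi$ be the mollification of $-S\phi/C_1$ at a sufficiently small fixed scale. Then

$$U=U_1+U_2,\qquad\|U_1\|\le q,\qquad\|U_2\phi\|_{C^N}\le C\|\phi\|_\infty .$$

Suppose that $\|U^l\|\le C\varrho^l$ for all $l\ge0$, with some $\varrho>q$. This holds initially with $\varrho$ a sufficiently large constant. For $x\in\mathbb R^d$ and $R\ge1$ let $\zeta=\eta((\cdot-x)/R)$. Since $|\zeta(y)-\zeta(y')|\le C(|y-y'|/R)^\gamma$, the weighted bound on the remainders gives $\|U\zeta-\zeta U\|\le CR^{-\gamma}$. By telescoping,

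$$\|U^l\zeta-\zeta U^l\|\le Cl\varrho^lR^{-\gamma}.$$

For $\phi$ with bounded derivatives up to order $N$, the $H^s$ bound gives

$$|U^l(\zeta\phi)(x)|\le Cq^lE_1(\zeta\phi)^{1/2}\le Cq^lR^{d/2}\|\phi\|_{C^N}.$$

Use $\zeta(x)=1$ and choose $R^{\gamma+d/2}=(\varrho/q)^l$. The last two displays give

$$\|U^l\phi\|_\infty\le C(l+1)\varrho_1^l\|\phi\|_{C^N},\qquad\varrho_1=q(\varrho/q)^{d/(d+2\gamma)} .$$

The identity $U^l=U_1^l+\sum_{j<l}U^jU_2U_1^{l-1-j}$ now yields $\|U^l\|\le C(l+1)^2\varrho_1^l$.

Our supposition therefore holds again, with a new constant and with $\varrho$ replaced by $q(\varrho/q)^{d/(d+\gamma)}$. After a fixed number of repetitions, $\varrho<1$. The series $T^{-1}=C_1^{-1}\sum U^l$ then converges with the required bound. □

Proof of Theorem 3.2: Since $\tau$ is carried by $X$, we may replace the integrand in (7) by $(\chi G_x)(\chi G'_x)$. The upper bound then follows from (8), Lemma 4.3 and (18).

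For the lower bound put $\psi=1-\chi^2$ and

$$K(x,y)=\chi(x)^2\chi(y)^2G(x,y)G'(x,y)+\psi(x)\psi(y)M(x-y).$$

By Lemmas 4.3 and 4.4, the family $K_x=K(x,\cdot)$ is $1$-regular on $\mathbb R^d$, with coefficient $b=\chi^4(v+v')+\psi^2$. By (16), $c\le b\le C$.

Write $K_1\preceq K_2$ if $K_2-K_1$ is a positive semidefinite kernel, and abbreviate $\chi(x)G(x,y)\chi(y)$ to $\chi G\chi$. We claim that

$$cM\preceq K\preceq CM.\tag{19}$$

For a finitely supported signed measure $m$ we have $\iint G\,dm\,dm=\sup_f(\int f\,dm)^2/Q(f)$. So $Q\le CE_1$ gives $cM\preceq G$, and (18) gives $\chi G\chi\preceq CM$. The same holds for $G'$. By the Schur product theorem,

$$c\,\chi^2M^2\chi^2\preceq\chi^2GG'\chi^2\preceq CM^2,$$

where the products are pointwise. Because $2s>d$, we have $\hat M*\hat M\asymp\hat M$, so $M^2$ may be replaced by $M$ on both sides. Multiplication by $\psi$ is bounded on $H^s$, so $\psi M\psi\preceq CM$. Finally, $\chi^2+\psi=1$ implies $M\preceq2\chi^2M\chi^2+2\psi M\psi$. These bounds prove (19).

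The span of the $M_x$ is dense in $H^s$. By (19), there is thus a self-adjoint operator on $H^s$, with spectrum in $[c,C]$, that maps $M_x$ to $K_x$. It sends $\phi$ to the function $x\mapsto E_1(\phi,K_x)$, so it is the restriction of the operator $T$ of Lemma 4.5.

The function $M*\tau$ is bounded and continuous, and $\psi=0$ on $X$. By Fubini's theorem and (7),

$$T(M*\tau)(x)=\int K_x\,d\tau=\chi(x)^2\big(v'(x)-v(x)\big).$$

Lemma 4.5 gives $\Delta\le C\sup_{X_1}|v-v'|$. □

### 4.3 Proof of the Approximation Theorem 3.4

It remains to remove the admissibility requirement on the design.

**Lemma 4.6.** *Let $a>0$, let $X$ satisfy (A1), and let $\mu$ be a finite measure on $X$. There are $R$ and $\Lambda'$, depending only on $d,\nu,\Lambda$, with the following property. If $aR\le1$, $x\in X$ and $\Lambda^{-1}\le v\le\Lambda$ on $X\cap B(x,R)$, then (A2) and (A3) hold at $x$ with constant $\Lambda'$.*

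Proof: For $P\in\mathcal P$ put $f=P\,\eta((\cdot-x)/R)$. By dilation, $E_a(f)\le E_{1/R}(f)\le CR^{-2\nu}\sup_{B(x,R)}P^2$. By (A1) and the upper bound on $v$,

$$\sup_{B(x,R)}P^2\le\Lambda^2Q(f)\le C\Lambda^2R^{-2\nu}\sup_{B(x,R)}P^2+\Lambda^2\int_{B(x,2R)}P^2d\mu .$$

Fixing $R\ge2$ with $C\Lambda^2R^{-2\nu}\le1/2$ proves (A3).

For $y\in X\cap B(x,1)$ let $f=G_y/v(y)^{1/2}$. Then $Q(f)=1$, $f(y)\ge\Lambda^{-1/2}$, and $f^2\le\Lambda$ on $X\cap B(x,R)$. By (A1) and (10), $|f|\le C$ on $B(x,R)$. By (12), $f\ge\Lambda^{-1/2}/2$ on $B(y,r_0)$ for a fixed $r_0>0$. Hence $\mu(B(y,r_0))\le4\Lambda$. A bounded number of these balls cover $X\cap B(x,1)$, which proves (A2). □

Proof of Theorem 3.4: Use (5) with $X=\Omega/h$. For large $n$, Assumption 3.3 makes $\mu'$ admissible with $\Lambda=A^2$. In particular $c\le v'\le C$ on $X_1$. We show that $\mu$ is admissible, with a fixed constant, in each of two cases.

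First suppose that $R_n\le1/2$. Then $v$ lies between fixed positive constants on $X$, and Lemma 4.6 applies for large $n$.

Next suppose that $\Delta_n\le\Delta_0$. For $x\in X$, inequality (8) gives

$$\Big|\int P^2\eta(\cdot-x)\,d\tau\Big|\le C\Delta_0\sup_{B(x,1)}P^2 .$$

Taking $P=1$ proves (A2) for $\mu$. Since $\int_{B(x,1)}P^2d\mu'\ge A^{-1}\sup_{B(x,1)}P^2$, condition (A3) follows when $\Delta_0$ is a small enough constant.

In either case, Theorem 3.2 and (6) give $R_n\ge c\Delta_n$. They also give $|t^2-1|\le C\Delta_nt$ for $t=\sqrt{v/v'}$. By (A2), $\Delta_n\le C$, so $t$ is bounded and $R_n\le C\Delta_n$. If neither case applies, both minima in (3) lie between $\min(1/2,\Delta_0)$ and one. □

### 4.4 Proof of the Asymptotics Theorems 1.2 and 3.5

Proof of Theorem 1.2: Translate so that $x=0$. Use (5) with $\beta=d$, writing $\mu_n,Q_n,v_n$ for the rescaled design and its associated objects. Here $a=\alpha h\to0$. Statement 2 says that $\mu_n$ converges vaguely to $p\,dy$. For $a=0$, the variance function of $p\,dy$ is the constant

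$$v_*=(2\pi)^{-d}\int\frac{d\omega}{p+|\omega|^{2s}}=C_0\,\kappa^{-d/(2s)}p^{-\nu/s}.$$

By (6), statement 1 says that $v_n\to v_*$ pointwise.

*Step 1: compactness.* Suppose that $v_n$ is bounded at each point. Consider all $f$ with $Q_n(f)\le1$ for some $n$. These functions are uniformly bounded on a finite subset of $B(0,1)$ that determines the elements of $\mathcal P$. By (10), $f$ is within $CR^\nu$ of a polynomial on $B(0,R)$, for each $R\ge1$. That polynomial is $O(R^\nu)$ on the finite set, and hence $O(R^{\nu+N})$ on the ball. Thus $|f(y)|\le C\langle y\rangle^{\nu+N}$. By (12), these functions are equicontinuous on bounded sets, and therefore so are the functions $v_n^{1/2}$.

*Step 2: passage to the limit.* Suppose that $\mu_n\to\mu$ vaguely, where $\mu$ is admissible with $a=0$. We show that $v_n\to v$ pointwise. Testing with smooth compactly supported functions, which are dense in $H^s$, gives $\liminf v_n(u)\ge v(u)$.

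Since $\mathcal P$ has finite dimension, $\mu_n$ eventually satisfies (A3) at the origin with constant $2\Lambda$. Its mass on each fixed ball is bounded. So (15) holds for $\mu_n$ at $y=0$, and Step 1 applies.

Choose $f_n$ with $Q_n(f_n)=1$ and $f_n(u)^2=v_n(u)$. Along a subsequence realizing $\limsup v_n(u)$, we have $f_n\to f$ locally uniformly and as tempered distributions. Then $\int f^2d\mu\le\liminf\int f_n^2d\mu_n$. By (11) and Fatou's lemma, $\sum_z\operatorname{osc}(f,B(z,R))^2<\infty$ for each $R$. Summing (15) shows that $f\in L^2$.

The sequence $|\omega|^s\hat f_n$ is bounded in $L^2$ and converges to $|\omega|^s\hat f$ as distributions away from the origin. Hence $E_0(f)\le\liminf E_0(f_n)$. It follows that $f\in H^s$ and $Q(f)\le1$, so $v(u)\ge f(u)^2=\limsup v_n(u)$.

Taking $\mu=p\,dy$ proves that 2 implies 1.

*Step 3: the converse.* Assume statement 1. By Step 1, $v_n\to v_*$ locally uniformly. Apply Lemma 4.6 with $X=\mathbb R^d$. At each point, $\mu_n$ eventually satisfies (A2) and (A3), with a constant that does not depend on the point. Thus $(\mu_n)$ is vaguely precompact, and each limit $\mu$ is admissible with $a=0$.

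By Step 2, the variance function of $\mu$ equals $v_*$. Theorem 3.2 gives $M*(\mu-p\,dy)=0$, and (8) then gives $\mu=p\,dy$. □

Proof of Theorem 3.5: In parts 1 and 2 it suffices, by Theorem 3.4, to estimate $\Delta_n$.

*Part 1.* Let $r=c_1n^{-1/\beta}$ with $c_1$ small. The balls $B(x_i,2r)$ have total $F$-mass less than one, so some $x\in\Omega$ lies outside all of them. Put $t=r/h$, which tends to zero, and $\zeta=\eta((\cdot-x/h)/t)$. Then $|\int\zeta\,d\tau|\ge ct^\beta$. A dyadic decomposition in frequency gives

$$\|L\zeta\|_{L^1}\le C\sum_{j\ge0}2^{2js}t^d\min\big(1,(2^jt)^{-2N}\big)\le Ct^{-2\nu}.$$

By (8), $\Delta_n\ge ct^{2\nu+\beta}\ge cn^{-2\nu/\beta}$.

For the upper bound we use a result of Seymour and Zaslavsky (1984): there is a finite set in $[0,1]^d$ on which every polynomial of degree less than $2N$ has average equal to its integral. Let $n_1$ be its size. Place a scaled copy in each of $l^d$ congruent subcubes.

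After rescaling, the cells have side $t=1/(lh)$. The part of $\tau$ belonging to one cell has variation at most $2t^d$ and annihilates those polynomials. Let $M^j$ be the dyadic pieces of $M$ from the appendix. Using (20), together with Taylor's formula when $2^jt\le1$, we obtain

$$\|M^j*\tau\|_\infty\le C2^{-2js}\min\big((2^jt)^{2N},(2^jt)^d\big).$$

Since $d<2s<2N$, summation gives $\Delta_n\le Ct^{2s}\le Cn^{-2\nu/d}$.

*Part 2.* For densities, the rate of $\Delta_n$ is familiar from kernel estimation; see Giné and Guillou (2002). We give a proof under Assumption 3.3. Let $m=nh^\beta\asymp n^{2\nu/(2\nu+\beta)}$.

The variables $M(y-x_i/h)$ are bounded and have second moments at most $Ch^\beta$. Bernstein's inequality gives $\Pr(|M*\tau(y)|>t)\le2e^{-cmt^2}$ for $t\le1$. By the decay and Hölder bounds in Lemma A.1, $\Delta_n$ is within $1/n$ of a maximum over $n^C$ deterministic points. A union bound gives $\Delta_n\le C\sqrt{(\log n)/m}$ with probability tending to one.

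For the lower bound, choose a maximal set of points $z_j\in\Omega/h$ at mutual distances at least $5$. By (A2) for $\mu'$, there are at least $ch^{-\beta}$ of them. The sums $W_j=\sum_i\eta(x_i/h-z_j)$ have variances comparable to $m$, and (8) gives $|W_j-\mathcal EW_j|\le Cm\Delta_n$. The Berry–Esseen error for $W_j$ is $O(m^{-1/2})$. Thus, for small $c_1$ and large $n$,

$$\Pr\big(W_j-\mathcal EW_j\ge c_1\sqrt{\operatorname{Var}(W_j)\log n}\big)\ge n^{-c_1^2}.$$

For each $i$, the vector $(\eta(x_i/h-z_j))_j$ is nonnegative with at most one nonzero entry, so it is negatively associated. Negative association is preserved under independent unions and under increasing functions of disjoint groups of variables (Joag-Dev and Proschan, 1983). So the $W_j$ are negatively associated. The probability that none of the displayed events occurs is therefore at most $\exp(-ch^{-\beta}n^{-c_1^2})$, which tends to zero for small $c_1$.

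*Part 3.* If $D_n=o(h)$, statement 2 of Theorem 1.2 holds with $p=1$.

For sharpness, start from the grid $i/n$ and move to $0$ every location within $th$ of $x$. Then $D_n\le2th+2/n$, and $t>0$ may be taken as small as we like. Rescaled about $x$, the design converges vaguely to the admissible measure $1_{\{|y|>t\}}dy$. The extremal function at $0$ for Lebesgue measure does not vanish near $0$. Using it as a test function shows that the new measure has $v(0)>v_*$. By Step 2 above, (4) fails at $u=0$. □

## 5 Extensions/Discussion

- The lower bound in (3) concerns the supremum of the relative error. The proof locates an error of that size within one bandwidth of $\Omega$, but not at a prescribed point. Likewise, the converse in Theorem 1.2 uses all the points $x+hu$.
- The covariance parameters and the noise variance are taken as known, and the constants $c$ and $C$ are not computed.
- Assumption 3.3 excludes densities that tend to zero and supports contained in a hyperplane. We do not know what replaces $\Delta_n$ in those cases.

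## A Fourier Analysis

Let $\rho_j(y)=2^{jd}\langle2^jy\rangle^{-q'}$, where $q'$ is a fixed integer as large as needed. Suppose that a symbol is supported in $|\omega|\le2^{j+1}$ and that its derivatives of each order $l\le q'$ are bounded by $2^{-jl}$. Integration by parts shows that its inverse transform is bounded by $C\rho_j$. The analogous statement holds in two variables with separate scales.

In particular, let $M^j$ and $\ell_j$ have transforms $\eta_j\langle\omega\rangle^{-2s}$ and $\eta_j\langle\omega\rangle^{2s}$. Then

$$|\nabla^lM^j|\le C_l2^{j(l-2s)}\rho_j,\qquad|\nabla^lLM^j|\le C_l2^{jl}\rho_j,\qquad|\ell_j|\le C2^{2js}\rho_j.\tag{20}$$

The next lemma is a Leibniz rule of the type introduced by Kato and Ponce (1988); see Oh and Wu (2020) for $L^1$ estimates. We prove the form we need.

**Lemma A.1.** *Let $q\ge0$ and $|u-u'|\le1$. Then*

$$|M_u(y)|\le C\langle y-u\rangle^{-q},\qquad|M_u(y)-M_{u'}(y)|\le C|u-u'|^\theta\langle y-u\rangle^{-q}.$$

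*Moreover,*

$$L(M_uM_t)=M(u-t)(\delta_u+\delta_t)+\Pi_{u,t},$$

*where $\Pi_{u,t}=\Pi_{t,u}$ and, with $W(y)=\langle y-u\rangle^q\langle y-t\rangle^q$,*

$$\|W\Pi_{u,t}\|_{L^1}\le C,\qquad\|W(\Pi_{u,t}-\Pi_{u',t})\|_{L^1}\le C|u-u'|^\theta .$$

Proof: The bounds on $M$ follow by summing (20). For the rest, let $f=M^i(\cdot-u)$, $f'=M^j(\cdot-t)$ and $\Pi^{ij}=L(ff')-fLf'-f'Lf$. We claim that, for $i\le j$,

$$\|W\Pi^{ij}\|_{L^1}\le C2^{i-j}2^{-2i\nu}.\tag{21}$$

Note that $\|W\rho_i(\cdot-u)\rho_j(\cdot-t)\|_{L^1}\le C2^{id}$.

Suppose first that $j\ge i+3$. Then $\Pi^{ij}(y)$ is the value at $(y-u,y-t)$ of the inverse transform of

$$\big(\langle\xi+\omega\rangle^{2s}-\langle\omega\rangle^{2s}-\langle\xi\rangle^{2s}\big)\hat M^i(\xi)\hat M^j(\omega).$$

On the support, $|\xi|\le|\omega|/2$. By the mean value theorem and $2s>1$, the symbol is $O(2^{i-j}2^{-2is})$. Each derivative in $\xi$ gains a factor $2^{-i}$, and each derivative in $\omega$ gains $2^{-j}$. Thus

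$$|\Pi^{ij}(y)|\le C2^{i-j}2^{-2is}\rho_i(y-u)\rho_j(y-t),$$

which gives (21).

If $i\le j\le i+2$, the terms $fLf'$ and $f'Lf$ are bounded directly by (20). Also $L(ff')=\sum_{l\le j+2}\ell_l*(ff')$. Since $W(y+y')\le CW(y)\langle y'\rangle^{2q}$, we get

$$\|WL(ff')\|_{L^1}\le C2^{2js}\|Wff'\|_{L^1}\le C2^{-2i\nu}.$$

This proves (21).

Differentiating $\Pi^{ij}$ in $u$ or $t$ costs at most a factor $2^j$ in these estimates. So a displacement of either center by $\varepsilon\le1$ changes $\Pi^{ij}$, in the weighted norm, by at most $C(2^j\varepsilon)^\theta$ times the right side of (21). The case $i>j$ is symmetric, and

$$\sum_{i\le j}2^{i-j}2^{-2i\nu}2^{j\theta}<\infty$$

because $\theta<\min(1,2\nu)$. Hence $\Pi_{u,t}=\sum_{i,j}\Pi^{ij}$ has the stated bounds. The identity follows because $\sum_{j\le J}M^j\to M$ uniformly, while $\sum_{j\le J}LM^j$ is an approximate identity. □

**Lemma A.2.** *The following bounds are uniform in $0\le a\le1$.*

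1. *If $f_1,f_2\in H^s$ have compact supports at distance $r>0$, then*
$$|E_a(f_1,f_2)|\le Cr^{-d-2s}\|f_1\|_{L^1}\|f_2\|_{L^1}.$$
2. *Fix a real smooth $\varphi$, supported in $B(0,1)$, such that $1-\hat\varphi$ vanishes to order $2N+d+2$ at the origin. Define $e$ by*
$$1+\hat e=(1-\hat\varphi)\langle\omega\rangle^{2s}(a^2+|\omega|^2)^{-s}.$$
*Then $\int\langle y\rangle(|e|+|\nabla e|)\,dy\le C$.*

Proof: For part 1 with $a=1$, the kernel of $L$ away from the origin is $\sum_j\ell_j$, which is $O(|y|^{-d-2s})$ by (20). Dilation gives the bound for $a>0$, and letting $a\to0$ gives it for $a=0$.

For part 2, the derivatives of $\hat e$ of order $l\le d+2$ are $O(\langle\omega\rangle^{-2-l})$. Near the origin this uses the vanishing of $1-\hat\varphi$. The $j$th dyadic piece of $e$ and its gradient are therefore bounded by $C2^{-j}2^{jd}\langle2^jy\rangle^{-d-2}$. Summing over $j$ proves the claim. □

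## References

Barnes, B. A. (1987). The spectrum of integral operators on Lebesgue spaces. *J. Operator Theory* 18.

Chen, Y. and Yang, Y. (2021). Fast statistical leverage score approximation in kernel ridge regression. arXiv:2103.05238.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.

Furrer, E. M., Nychka, D. W. and Piret, C. An asymptotic framework for Kriging under the Matérn covariance model. Manuscript, National Center for Atmospheric Research.

Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 38.

Hulanicki, A. (1972). On the spectrum of convolution operators on groups with polynomial growth. *Invent. Math.* 17.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.

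Jonsson, A. and Wallin, H. (1984). *Function Spaces on Subsets of $\mathbb R^n$.* Harwood.

Kato, T. and Ponce, G. (1988). Commutator estimates and the Euler and Navier–Stokes equations. *Comm. Pure Appl. Math.* 41.

Killip, R. and Vișan, M. (2019). KdV is well-posed in $H^{-1}$. *Ann. of Math.* 190.

Kleiber, W. and Nychka, D. (2015). Equivalent kriging. *Spatial Statistics* 12.

Nychka, D. (1995). Splines as local smoothers. *Ann. Statist.* 23.

Oh, S. and Wu, X. (2020). On $L^1$ endpoint Kato–Ponce inequality. *Math. Res. Lett.* 27.

Pauwels, E., Bach, F. and Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. *Advances in Neural Information Processing Systems* 31.

Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.* 52.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12.

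Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.
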